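# How Dominant Must a Hyperplane Be? Sharp Thresholds for Dual Principal Component Pursuit on Random Arrangements

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) looks for one hyperplane in a union of hyperplanes by minimizing an $\ell_1$ objective on the sphere, using a recursion of linear programs started at a singular vector. Tsakiris and Vidal showed that it succeeds when the largest cluster is sufficiently dominant. We determine how far that requirement can be relaxed for noiseless data that are sufficiently uniform inside each hyperplane. Over all arrangements, the threshold is a majority of the points, and above it one linear program suffices. For $n=O(D)$ independent uniformly random hyperplanes of $\mathbb R^D$, with $D\to\infty$, there are three different thresholds. Suppose that $n/D\to\gamma>0$ and that one cluster is $\kappa>1$ times as large as each of the others. Its normal becomes a local minimizer at $\kappa=\sqrt\gamma$, the global minimizer at $\kappa=\sqrt\gamma+\frac12$, and the output of the recursion at $\kappa=\sqrt\gamma+1$. Below the last threshold, all iterates stay asymptotically orthogonal to all normals, even with $e^{o(D)}$ random restarts. For equal clusters, every global minimizer is a normal up to $n\approx D/4$, yet from the singular vector both the recursion and reweighted least squares with small smoothing fail whenever $C\sqrt D\log D\le n\le D$.

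## 1. Introduction

**Hyperplane Clustering.** Suppose that $N_1\ge\dots\ge N_n$ unit vectors lie in unknown hyperplanes of $\mathbb R^D$ with unit normals $b_1,\dots,b_n$. Recovering the normals from the unlabeled data matrix $X$ is a basic problem in motion segmentation and point cloud analysis. DPCP looks for one normal at a time by minimizing $\|X^\top b\|_1$ over unit vectors $b$.

**The Dominance Requirement.** Tsakiris and Vidal (2017) gave conditions under which $b_1$ is the global minimizer, and conditions under which a recursion of linear programs converges to it. For many nearly orthogonal hyperplanes with $N_2=\dots=N_n$, their general theorems need $N_1/N_2$ to be of order $n$. For exactly orthogonal hyperplanes and continuous data, they showed that $N_1>N_2$ suffices for global optimality. They attributed the discrepancy to their proof and left its removal open.

**Contributions.** We find the limits of such an improvement for noiseless, sufficiently uniform data.

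- Over all arrangements, the threshold is $N_1=\sum_{i>1}N_i$. Above it, the first linear program from the standard SVD start returns $b_1$ (Theorem 1).
- For $n=O(D)$ random hyperplanes in high dimension, we find the exact thresholds for local and global optimality, for arbitrary cluster sizes (Theorem 2).
- In the same model, with $N_2/N_1$ bounded away from $1$, the recursion from the SVD start has its own sharp threshold,
$$D=\sum_{i>1}\Big(\frac{N_i}{N_1-N_i}\Big)^2 .$$
In lower dimensions it never approaches any normal, even when $b_1$ is the global minimizer (Theorem 3). This is our main result.
- For equal clusters, the failure from the SVD start is already present at $n=C\sqrt D\log D$ (Theorem 5).

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. For $w\ne0$ we put $\hat w=w/\|w\|$, and $\hat0=0$. The projection onto $b_i^\perp$ is $\pi_i$. *With high probability* (w.h.p.) means with probability tending to $1$ as $D\to\infty$. Constants $C$ do not depend on $D$ and may change from line to line.

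**Paper Organization.** Earlier work is reviewed in §2. The results are stated and discussed in §3 and proved in §4.

## 2. Prior Art

**Global Optimality.** Lerman and Zhang (2014) proved that, for spherically symmetric clusters and large samples, $\ell_1$ minimization recovers a subspace that outweighs all the others combined. They also observed that nearly coincident subspaces obstruct weaker conditions, which is the idea behind the converse in Theorem 1. Tsakiris and Vidal (2017) introduced the continuous problem and the uniformity parameters used here. Ding et al. (2021) gave geometric and probabilistic sufficient conditions based on a notion of geometric dominance. Tsakiris and Xu (2021) located the minimizer for three equally weighted, linearly independent normals with pairwise angles of at least $60^\circ$. We know of no earlier sharp threshold for a random arrangement of a growing number of hyperplanes.

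**Algorithms.** The recursion of linear programs goes back to Späth and Watson (1987). Zhu et al. (2018) analyzed it for one subspace with outliers, including a one-step criterion in the spirit of Lemma 9. Ding et al. (2021) proved local linear convergence of a subgradient method on unions of hyperplanes. Lerman et al. (2025) proved global convergence of a variant of iteratively reweighted least squares (IRLS) under a deterministic condition on inliers and outliers. These results give sufficient conditions for success, whereas we also locate the onset of failure.

**Spiked Random Matrices.** The threshold in Theorem 3 is the point at which an outlying eigenvalue appears (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2011). Lu and Li (2020) studied such transitions for spectral initializations. Our eigenvector calculations follow this literature, and Lemma 11 is a case of the analysis of Silverstein and Choi (1995). Those results concern the starting vector. The new point is that the nonlinear recursion turns any fixed amount of supercriticality into exact recovery, and gains nothing in the subcritical regime.

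## 3. Theoretical Contributions

### 3.1 Data model and algorithms

Let $D\ge3$ and $n\ge2$, with distinct hyperplanes. The cluster $X_i$ consists of $N_i$ unit vectors in $b_i^\perp$. Put
$$\nu_i=N_i/N_1,\qquad W=\sum_i\nu_i,\qquad M=\sum_i\nu_ib_ib_i^\top .$$
Let $c$ be the mean absolute value of a coordinate on $\mathbb S^{D-2}$. The normalized objective and its continuous counterpart are
$$F(b)=\frac{\|X^\top b\|_1}{cN_1},\qquad J(b)=\sum_i\nu_i\|\pi_ib\| .$$
Local and global minimizers always refer to the unit sphere. We combine the uniformity parameters $\epsilon_i$ of Tsakiris and Vidal into one number:
$$\chi_{i,b}=\frac1{N_i}\sum_{y\in X_i}\operatorname{sign}(b^\top y)\,y,\qquad \epsilon_i=\sup_{\|b\|=1}\|\chi_{i,b}-c\,\widehat{\pi_ib}\|,\qquad \eta=(D-1)\sum_i\nu_i\epsilon_i .$$

The *recursion* is
$$v_{k+1}=\hat p,\qquad p\in\operatorname{argmin}\{F(b):b^\top v_k=1\},$$
with any choice of minimizer. The *SVD start* is a unit vector $v_0$ minimizing $\|X^\top v_0\|$. By *IRLS* we mean
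$$v_{k+1}\in\operatorname*{argmin}_{\|b\|=1}\sum_{y\in X}\frac{(b^\top y)^2}{\max\{\delta_0,|v_k^\top y|\}},\qquad 0<\delta_0\le D^{-3}.$$
These are the solvers DPCP-r and DPCP-IRLS of Tsakiris and Vidal, run without a stopping rule.

In the *continuous problem*, $F=J$, $\eta=0$, and the SVD start is a leading eigenvector of $M$. All statements except those about IRLS cover this case too.

### 3.2 Arbitrary arrangements

**Theorem 1.**

1. *Fix an arrangement and weights with $N_1>\sum_{i>1}N_i$. If $\eta$ is small enough, depending on the arrangement and the $\nu_i$, then the recursion from the SVD start has $v_k=\pm b_1$ for all $k\ge1$.*
2. *If $N_1<\sum_{i>1}N_i$, there is an arrangement for which, in the continuous problem, $b_1$ is neither a local minimizer nor a fixed point of the recursion.*

So in the worst case, local optimality, global optimality and algorithmic success all require the same dominance. For typical arrangements they do not.

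### 3.3 Random arrangements

In the *random model*, $D\to\infty$ and $n\le KD$ for a fixed $K$. The sizes $N_i$ are deterministic and may depend on $D$. The normals are independent and uniform on the sphere, and $\eta\to0$ in probability.

Polynomially many points suffice for the last assumption. The functions $y\mapsto\operatorname{sign}(b^\top y)u^\top y$, with $\|u\|=1$, form a bounded VC-subgraph class of dimension $O(D)$. Independent uniform points therefore satisfy $\mathbb E\epsilon_i\le C\sqrt{D/N_i}$ (van der Vaart and Wellner, 1996), whence $\mathbb E\eta\le CnD^{3/2}/\sqrt{N_1}$.

Define three critical dimensions:
$$D_{\rm loc}=\sum_{i>1}\nu_i^2,\qquad D_{\rm glob}=\inf_{1<\ell<2}\sum_{i>1}\frac{\nu_i^2}{(2-\ell)(\ell-\nu_i)},\qquad D_{\rm alg}=\sum_{i>1}\frac{\nu_i^2}{(1-\nu_i)^2}.$$

**Theorem 2.** *Fix $\delta\in(0,1)$ and consider the random model.*

1. *If $D\ge(1+\delta)D_{\rm loc}$, then w.h.p. $b_1$ is a strict local minimizer of $F$. If $D\le(1-\delta)D_{\rm loc}$, then w.h.p. it is not a local minimizer.*
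2. *If $D\ge(1+\delta)D_{\rm glob}$, then w.h.p. every global minimizer equals $\pm b_j$ for some $j$ with $N_j>(1-\delta)N_1$.*
3. *If $D\le(1-\delta)D_{\rm glob}$, then $\max_i|b_i^\top v|\to0$ in probability, uniformly over global minimizers $v$.*

**Theorem 3.** *Fix $\delta\in(0,1)$ and consider the random model.*

1. *If $N_2\le(1-\delta)N_1$ and $D\ge(1+\delta)D_{\rm alg}$, then w.h.p. the recursion from the SVD start has $v_k=\pm b_1$ for all $k\ge n\log D$.*
2. *Suppose instead that*
$$D\le\sum_{i>1}\frac{\nu_i^2}{(1+\delta-\nu_i)^2}.\tag{1}$$
*Then the recursion and IRLS, from the SVD start, satisfy*
$$\sup_{k\ge0}\max_i|b_i^\top v_k|\to0\quad\text{in probability}.$$
*For the recursion, this also holds uniformly over $e^{o(D)}$ uniformly random starts drawn independently of the data.*

The two parts match. If $N_2\le(1-\delta)N_1$ and $D\le(1-\delta)D_{\rm alg}$, then (1) holds with $\delta^2/2$ in place of $\delta$, because $1+\delta^2/2-\nu_i\le(1+\delta/2)(1-\nu_i)$.

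When $\nu_i=1/\kappa$ for all $i>1$, the three critical dimensions are $n-1$ divided by $\kappa^2$, $(\kappa-\frac12)^2$ and $(\kappa-1)^2$. This gives the following picture.

**Corollary 4.** *In the random model, let $n/D\to\gamma>0$ and $N_1=\kappa N_i$ for $i>1$, with $\kappa>1$ fixed. Each property below holds w.h.p. if $\kappa$ is above its threshold, and fails w.h.p. if $\kappa$ is below it.*

| Property | Threshold |
|---|---|
| $b_1$ is a local minimizer | $\sqrt\gamma$ |
| $\pm b_1$ are the global minimizers | $\sqrt\gamma+\frac12$ |
| The recursion from the SVD start converges to $\pm b_1$ | $\sqrt\gamma+1$ |

The dominance of order $n$ in Theorems 4, 6 and 7 of Tsakiris and Vidal can thus be lowered to a constant in this model. The constant is not the same for the objective and for its solver. For instance, with $n=D$ and $\kappa=7/4$, the global minimizer is exactly $\pm b_1$, while the recursion never acquires a nonvanishing correlation with any normal.

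### 3.4 Balanced clusters

For equal clusters $D_{\rm glob}=4(n-1)$, so all global minimizers are normals up to $n\approx D/4$. The solvers fail much earlier.

**Theorem 5.** *There is an absolute constant $C$ with the following property. In the random model, let $N_1=\dots=N_n$ and $C\sqrt D\log D\le n\le D$, and suppose that $\eta\le D^{-1/2}$ w.h.p. Then w.h.p. the recursion and IRLS, from the SVD start, satisfy*
$$\sup_{k\ge0}\sum_i(b_i^\top v_k)^4\le\frac{C\log^2D}{n}.$$

When $n=o(D)$, the Gram matrix of the normals tends to the identity in operator norm. Even this much separation does not prevent the failure.

## 4. Proofs

### 4.1 Deterministic preliminaries

**Lemma 6.** *The function $F-J$ is $\eta$-Lipschitz on $\mathbb R^D$, and*
$$\|(D-1)XX^\top/N_1-(WI-M)\|\le\eta .$$

*Proof.* Almost everywhere, $\nabla(F-J)(b)=c^{-1}\sum_i\nu_i(\chi_{i,b}-c\,\widehat{\pi_ib})$. Also $c\ge1/(D-1)$, since $|t|\ge t^2$ on $[-1,1]$. This proves the first claim.

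Let $g$ be a standard Gaussian vector. For unit $y$ we have $\mathbb E[\operatorname{sign}(g^\top y)g]=\sqrt{2/\pi}\,y$. Moreover, $c\,\widehat{\pi_ig}$ is the mean of $\operatorname{sign}(g^\top y)y$ over the unit sphere of $b_i^\perp$. Hence
$$\mathbb E\big[(\chi_{i,g}-c\,\widehat{\pi_ig})g^\top\big]=\sqrt{2/\pi}\,\Big(\frac{X_iX_i^\top}{N_i}-\frac{\pi_i}{D-1}\Big).$$
Testing against two unit vectors bounds the norm of the left side by $\sqrt{2/\pi}\,\epsilon_i$. Summing with weights $(D-1)\nu_i$ finishes the proof. ∎

Let $L\ge\|\sum_ib_ib_i^\top\|$. For a unit vector $v$, write
$$x_i=b_i^\top v,\qquad s_i=\sqrt{1-x_i^2},\qquad f(v)=2(W-J(v))=\sum_i2\nu_i(1-s_i).$$
Then $\sum_ix_i^2\le L$ and $W-L\le J(v)\le W$. We will use the inequalities
$$x_i^2\le2(1-s_i)\le x_i^2+x_i^4,\qquad v^\top Mv\le f(v)\le v^\top Mv+\sum_ix_i^4 .\tag{2}$$
By Lemma 6, the SVD start satisfies
$$f(v_0)\ge v_0^\top Mv_0\ge\|M\|-2\eta .\tag{3}$$

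Put $t_i(v)=(x_i/s_i)(b_i-x_iv)$. If $s_i=0$, let $t_i(v)$ be any vector orthogonal to $v$ of norm at most $1$. For $S\subset[n]$, define
$$T_S=\sum_{i\in S}\nu_it_i,\qquad A_S=\sum_{i\in S}\nu_ib_ib_i^\top,\qquad T=T_{[n]}.$$
The subgradients of the convex function $J$ at $v$ are the vectors $J(v)v-T(v)$.

We have $\|T_S\|\le4L$. Indeed, the terms with $|x_i|>\frac12$ contribute at most $\sum_i2x_i^2\le2L$. The others contribute at most $\sqrt L\,(\sum x_i^2/s_i^2)^{1/2}\le2L$. Similarly, since $1/s_i-1\le x_i^2$ for $|x_i|\le\frac12$,
$$\big\|T_S(v)-A_Sv+(v^\top A_Sv)v\big\|\le L\max_{i\in S}x_i^2\qquad\text{if }\max_{i\in S}|x_i|\le\tfrac12 .\tag{4}$$

The next lemma shows that, for large $W$, a linear program is a short implicit gradient step.

**Lemma 7.** *Along the recursion $F$ does not increase, so $f(v_k)\ge f(v_j)-4\eta$ for $k\ge j$. If $\eta\le1$ and $W\ge20L$, then consecutive iterates $v,v^+$ satisfy*
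$$rv=v^+-h\,(T(v^+)+e),\tag{5}$$
*where $\|e\|\le\eta$, $\frac1{2W}\le h\le\frac2W$ and $1\le r\le1+50L^2/W^2$. Moreover,*
$$\|v^+-v\|\le\frac{10L}W,\qquad F(v)-F(v^+)\ge\frac{\|T(v^+)+e\|^2}{24W}.\tag{6}$$

*Proof.* Write the minimizer as $p=rv^+$. Then $v^\top v^+=1/r$, $r\ge1$ and $rF(v^+)\le F(v)$.

By Lemma 6, $p$ also minimizes $J(b)+\eta\|b-p\|$ subject to $b^\top v=1$. Hence $J(v^+)v^+-T(v^+)-e_0$ is a multiple of $v$ for some $\|e_0\|\le\eta$. Write $e_0=e+\beta v^+$ with $e\perp v^+$, and put $h=1/(J(v^+)-\beta)$. This $h$ lies in the stated range, and taking the inner product with $v^+$ gives (5).

The tangent of the angle between $v$ and $v^+$ is $q=h\|T(v^+)+e\|\le10L/W$, and $r^2=1+q^2$. Finally, $F(v)-F(v^+)\ge(r-1)F(v^+)\ge(q^2/3)(W/2)$. ∎

**Lemma 8.** *Suppose that $L$ and $n/D$ are bounded and $\eta\le1$. Choose the signs of the IRLS iterates so that $v_k^\top v_{k+1}\ge0$. Then*
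$$f(v_k)\ge f(v_0)-4\eta-O(1/D),\qquad\|v_{k+1}-v_k\|=O(W^{-1/2}),$$
*uniformly in $k$.*

*Proof.* Write $\langle\cdot\rangle=(cN_1)^{-1}\sum_{y\in X}$, so that $\langle\delta_0\rangle=\delta_0W/c=O(1/D)$. IRLS is alternating minimization for
$$\tilde F(v)=\Big\langle\min_{w\ge\delta_0}\tfrac12\big((v^\top y)^2/w+w\big)\Big\rangle,$$
and $F\le\tilde F\le F+\langle\delta_0\rangle$. This gives the first claim.

For consecutive iterates, put $w=\max\{\delta_0,|v^\top y|\}$. By optimality, $\langle(y^\top v^+)^2/w\rangle\le\langle w\rangle$. Therefore
$$\big\langle(|y^\top v^+|-w)^2/w\big\rangle\le2\langle w\rangle-2F(v^+)=O(1).$$
Cauchy–Schwarz now gives $\big\langle\big||y^\top v^+|-|y^\top v|\big|\big\rangle=O(\sqrt W)$. The left side equals
$$F(v^++v)+F(v^+-v)-F(v^+)-F(v).$$
Since $F(b)=(W+O(1))\|b\|$, we obtain $\|v^++v\|+\|v^+-v\|-2=O(W^{-1/2})$. For $v^\top v^+\ge0$, this expression is at least $\frac12\|v^+-v\|$. ∎

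Let $d_j=T_{[n]\setminus\{j\}}(b_j)$.

**Lemma 9.**

1. *If $\|d_1\|<1-\eta$, then $b_1$ is a strict local minimizer. If $\|d_1\|>1+\eta$, it is neither a local minimizer nor a fixed point.*
2. *If $v_k$ has principal angle $\theta<\pi/2$ from $b_1$ and $\|d_1\|+F(b_1)\tan\theta<1-\eta$, then all later iterates of the recursion equal $\pm b_1$.*

*Proof.* Apply the subgradient inequality to $\sum_{i>1}\nu_i\|\pi_ib\|$ at $\pm b_1$ and use Lemma 6. For $w\perp b_1$ this gives
$$F(\alpha b_1+w)\ge|\alpha|F(b_1)+(1-\|d_1\|-\eta)\|w\|.$$
On the sphere $|\alpha|=1-O(\|w\|^2)$, which proves strict local minimality. The derivative of $J$ at $b_1$ in the direction $\hat d_1$ is $1-\|d_1\|$, which proves the converse statements.

In part 2, a feasible vector has $|\alpha|\cos\theta+\|w\|\sin\theta\ge1$. Unless $w=0$, its value therefore exceeds $F(b_1)/\cos\theta$, the value of the feasible multiple of $b_1$. The subsequent steps are the case $\theta=0$. ∎

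### 4.2 Proof of Theorem 1

In part 1 we have $W<2$. The leading eigenvalue of $M$ is at least $1$ and the second is at most $W-1$, so the leading one is simple. By Lemmas 6 and 9 and continuity, it suffices to prove
$$\|d_1\|+J(b_1)\tan\theta<1\tag{7}$$
for the principal angle $\theta$ between $b_1$ and the leading eigenvector of $M$. If $\theta=0$, this follows from $\|d_1\|\le W-1$.

Otherwise, write the eigenvector as $\cos\theta\,b_1+\sin\theta\,u$ with $u\perp b_1$ a unit vector. Since $b_1^\top Mb_1\ge1>u^\top Mu$, exchanging the two coefficients shows that $\theta\le\pi/4$. Stationarity in this plane reads
$$(b_1^\top Mb_1-u^\top Mu)\sin2\theta=2\,b_1^\top Mu\,\cos2\theta .$$
Let $\varphi_i$ be the principal angle between $b_i$ and $b_1$. As $|b_i^\top u|\le\sin\varphi_i$, we get
$$\Big(1+\sum_{i>1}\nu_i\cos2\varphi_i\Big)\sin2\theta\le\cos2\theta\sum_{i>1}\nu_i\sin2\varphi_i,$$
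that is, $\sin2\theta\le\sum_{i>1}\nu_i\sin2(\varphi_i-\theta)$.

The function $q(t)=2t\sqrt{1-t^2}$ is concave on $[0,1]$, and $q(1)=0$. Put $Y=\sum_{i>1}\nu_i\cos(\varphi_i-\theta)$. Jensen's inequality, with the remaining mass $2-W$ placed at $t=1$, yields
$$q(\cos\theta)\le q(Y+2-W).$$
Since $q$ is strictly decreasing on $[1/\sqrt2,1]$, it follows that $Y+2-W\le\cos\theta$, so $Y<\cos\theta$. The left side of (7) is at most $\sum_{i>1}\nu_i(\cos\varphi_i+\sin\varphi_i\tan\theta)=Y/\cos\theta$. This proves (7).

For part 2, choose $\varphi\in(0,\pi/2)$ with $(W-1)\cos\varphi>1$. Take $b_2,\dots,b_n$ distinct and close to one vector at angle $\varphi$ from $b_1$. Then $\|d_1\|>1$, and Lemma 9 applies. ∎

### 4.3 Preliminaries on random arrangements

Write $b_i=\hat g_i$ with independent $g_i\sim\mathcal N(0,I/D)$. W.h.p., $\max_i\big|\|g_i\|^2-1\big|\le C\sqrt{\log D/D}$. The next bound is a Gaussian comparison in the style of Gordon (1985).

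**Lemma 10.** *Let $0<w_i<\ell$ and $Z=\ell+D^{-1}\sum_iw_i\ell/(\ell-w_i)$. For $t>0$,*
$$\mathbb P\Big(\Big\|\sum_iw_ig_ig_i^\top\Big\|^{1/2}>\sqrt Z+t\Big)\le e^{-Dt^2/(2\ell)} .$$

*Proof.* The quantity to be bounded is the maximum of $\sum_iu_ig_i^\top v$ over $\|v\|=1$ and $\sum_iu_i^2/w_i\le1$. Compare this process with $\|u\|g^\top v+u^\top\xi$, where $g$ and $\xi$ have independent $\mathcal N(0,1/D)$ entries. The increment variances of the second process exceed those of the first by
$$D^{-1}\big[(\|u\|-\|u'\|)^2+2(\|u\|\|u'\|-u^\top u')(1-v^\top v')\big]\ge0 .$$
Since $\|u\|^2/\ell+\sum_iu_i^2(1/w_i-1/\ell)\le1$, Cauchy–Schwarz bounds the second process by
$$\Big(\ell\|g\|^2+\sum_i\frac{w_i\ell}{\ell-w_i}\xi_i^2\Big)^{1/2},$$
whose mean is at most $\sqrt Z$. The Sudakov–Fernique inequality and Gaussian concentration complete the proof. ∎

To prove Theorems 2 and 3, it suffices to show that every subsequence of dimensions has a further subsequence along which the claims hold. We may therefore assume that $\nu_2\to\bar\nu$, that $W$ is bounded or tends to infinity, and that $D^{-1}\sum_{i>1}\delta_{\nu_i}$ converges weakly to a finite measure $\rho$. For $\ell>\bar\nu$, put
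$$\tau=\int t\,d\rho,\qquad\sigma^2=\int t^2d\rho,\qquad\psi(\ell)=\int\frac{t^2\,d\rho(t)}{\ell-t},\qquad\zeta(\ell)=\ell+\tau+\psi(\ell).$$
The function $\zeta$ is convex, with $\zeta'(\ell)=1-\int t^2(\ell-t)^{-2}d\rho$.

Let $U=[n]\setminus\{1\}$ and $A=A_U$. We use the theorem of Marchenko and Pastur (1967), in the form of Silverstein and Bai (1995). It states that the empirical spectral distribution of $A$ converges weakly in probability to a law $\mu$ whose transform $m(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$ satisfies
$$z=\zeta(1/m(z))\quad\text{for all large }z.\tag{8}$$
(Zero weights may be added so that $n/D$ has a positive limit.) Expanding (8) at infinity shows that $\mu$ has mean $\tau$ and variance $\sigma^2$.

Fix $L=2K+3$. For $S\subset[n]$, define the seminorm
$$[u]_S=\sup_{p\in\mathbb Z_{\ge0}}\ \max_{i\in S}\ (2L)^{-p}\,|b_i^\top A_S^pu| .$$
If $\|A_S\|\le L$, then
$$\max_{i\in S}|b_i^\top u|\le[u]_S\le\|u\|,\qquad[A_Su]_S\le2L[u]_S .\tag{9}$$
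Given such normals, an independent uniform unit vector $u$ satisfies, for $0<t<1$,
$$\mathbb P([u]_S>t)\le2n\big(1+\log_2(1/t)\big)e^{-Dt^2/2}.\tag{10}$$
This is the spherical cap bound, applied to the terms with $2^{-p}>t$.

After passing to another subsequence, the following hold almost surely.

- **(P1)** $\|\sum_ib_ib_i^\top\|\le L$ for large $D$. Also $\eta$, $\max_{i\ne j}|b_i^\top b_j|$ and $[b_1]_U$ tend to $0$.
- **(P2)** For every $\ell>\bar\nu$ and every $k$,
$$\limsup\ \max_{1\in S,\ |S|\le k}\Big\|A_{[n]\setminus S}+\ell\sum_{i\in S}b_ib_i^\top\Big\|\le\zeta(\ell).$$
- **(P3)** The spectral distributions of $A$ and $M$ tend to $\mu$. For every $p$, $b_j^\top A_{[n]\setminus\{j\}}^pb_j\to\int\lambda^pd\mu$ uniformly in $j$.

It is enough to check these in probability, for rational $\ell$, and to take a diagonal subsequence. (P1) follows from Lemma 10 with $w_i=1$ and $\ell=2$, the cap bound, and (10). For (P2), apply Lemma 10 with a parameter $\ell'>\ell$, take a union bound over the polynomially many sets $S$, and let $\ell'\downarrow\ell$. For (P3), note that bounded-rank changes do not affect $\mu$. Given the other normals, the quadratic form in $b_j$ concentrates exponentially around the normalized trace.

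We now fix a realization with these properties. When $\ell>1$, the restriction $1\in S$ in (P2) can be dropped, since adding that index increases the matrix. From (2), (4), (P1) and (P3),
$$\|d_j\|\to\sigma,\qquad f(b_j)-2\nu_j\to\tau,\qquad\text{uniformly in }j.\tag{11}$$

**Lemma 11.** *Let $\ell_0>\bar\nu$, and suppose that $\zeta'>0$ on $(\ell_0,\infty)$. Then $\limsup\|A\|\le\zeta(\ell_0)$, and $m(\zeta(\ell))=1/\ell$ for $\ell>\ell_0$. If $\zeta'(\ell_0)=0$, then $\zeta(\ell_0)\in\operatorname{supp}\mu$.*

*Proof.* The norm bound follows from (P2). The identity holds for large $\ell$ by (8), and on $(\ell_0,\infty)$ by analyticity. If $\zeta(\ell_0)\notin\operatorname{supp}\mu$, we may differentiate it at $\ell_0$ to get $m'(\zeta(\ell_0))\zeta'(\ell_0)=-\ell_0^{-2}$. Thus $\zeta'(\ell_0)\ne0$. ∎

The next lemma bounds $f$ in terms of the large correlations of a vector with the normals. It gives both the global threshold and the barrier that traps the algorithms.

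**Lemma 12.** *Let $v=v^{(D)}$ be unit vectors, and order their correlations as $x_{(1)}^2\ge x_{(2)}^2\ge\cdots$, padding with zeros. Pass to a subsequence on which each $x_{(j)}^2\to a_j$ and the corresponding weight tends to $\omega_j\le1$. Then $\sum_ja_j\le1$. For every $\ell>1$, with $R=(1-\sum_ja_j)^{1/2}$,*
$$\limsup f(v)\le\zeta(\ell)+\sum_j\Big[2\omega_j\big(1-\sqrt{1-a_j}\big)-\ell a_j\Big],\tag{12}$$
$$\limsup f(v)\le\tau+R\,(\ell+\psi(\ell))+\sum_j2\omega_j\big(1-\sqrt{1-a_j}\big).\tag{13}$$
*The sum in (13) is at most $2(1-R)$.*

*Proof.* Let $S$ index the $k$ largest correlations. Then $\sum_{i\notin S}x_i^4\le L^2/k$, and (P2) gives
$$0\le\sum_{i\notin S}\nu_ix_i^2\le\zeta(\ell)-\ell\sum_{i\in S}x_i^2+o(1).$$
Since $\zeta(\ell)/\ell\to1$ as $\ell\to\infty$, we get $\sum_ja_j\le1$. Applying (2) outside $S$, and letting first $D$ and then $k$ tend to infinity, proves (12).

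In (12) we have $\zeta(\ell)-\ell\sum_ja_j=\tau+\ell R^2+\psi(\ell)$. If $R>0$, replace $\ell$ by $\ell/R$ and use $\psi(\ell/R)\le R\psi(\ell)$. If $R=0$, let $\ell\to\infty$. This proves (13). The last claim holds because $1-\sqrt{1-a}$ is convex and vanishes at $0$, and so is superadditive. ∎

**Lemma 13.** *Suppose that $\sigma<1$, and put $c_0=(1-\sigma)/5$. There is $s_*>0$ such that, for large $D$, whenever $\nu_j\ge1-c_0$ and $0<s_j(v)\le s_*$,*
$$\|T(v)\|\ge2c_0,\qquad c_0s_j\le F(v)-F(b_j)\le6s_j .$$

*Proof.* On the cap $s_j\le\frac14$ around $b_j$, all other correlations are at most $\frac12$ in absolute value. There
$$T_{[n]\setminus\{j\}}(v)=(I-vv^\top)\sum_{i\ne j}\nu_i(x_i/s_i)b_i$$
is $CL$-Lipschitz. By (11), we can choose $s_*\le\frac14$ so that this vector has norm at most $\sigma+c_0$, and $|x_j|\ge1-c_0$, when $s_j\le s_*$.

The remaining term $\nu_jt_j(v)$ has norm at least $1-2c_0$ and points towards $b_j$. Hence $\|T(v)\|\ge2c_0$, and the derivative of $J$ along geodesics leaving $b_j$ lies in $[2c_0,2]$. Integrating, and using Lemma 6 with $\eta\le c_0$, gives the bounds on $F$. ∎

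### 4.4 Proof of Theorem 2

Part 1 follows from Lemma 9 and (11), since $D_{\rm loc}/D\to\sigma^2$.

**Part 2.** Each term in the definition of $D_{\rm glob}$ increases on $[\frac32,2)$. So there are $\ell_D\in(1,\frac32]$ with
$$\frac1D\sum_{i>1}\frac{\nu_i^2}{\ell_D-\nu_i}\le\frac{2-\ell_D}{1+\delta/2}.$$
Taking $\ell$ slightly above a limit point of $\ell_D$ gives $\ell>1$ with $\ell+\psi(\ell)<2$. In particular, $\sigma^2\le\ell\psi(\ell)<\ell(2-\ell)<1$.

Consider any subsequence of global minimizers, refined as in Lemma 12. Comparison with $b_1$ and (11) give $\liminf f(v)\ge2+\tau$. Then (13) forces $R=0$ and
$$\sum_j\omega_j\big(1-\sqrt{1-a_j}\big)\ge1=\sum_ja_j .$$
Since $1-\sqrt{1-a}<a$ for $0<a<1$, we must have $a_1=\omega_1=1$. Thus $v$ is within $o(1)$ of some $\pm b_j$ with $\nu_j\to1$. By Lemma 13, it equals $\pm b_j$ for large $D$.

**Part 3.** Now $\psi(\ell)\ge(2-\ell)/(1-\delta)$ on $(1,2)$. Hence $-\psi'(\ell)\ge\psi(\ell)/\ell>1$ for $\ell$ near $1$, and $\zeta'$ has a unique zero $\ell_*>1$. We have $\ell_*+\psi(\ell_*)>2$, whether or not $\ell_*<2$.

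By Lemma 11, (P3) and (2), global minimizers satisfy
$$\liminf f(v)\ge\liminf\|M\|\ge\tau+\ell_*+\psi(\ell_*).$$
Inequality (13) at $\ell_*$ now forces $R=1$ along every subsequence. Therefore $\max_i|x_i|\to0$. ∎

### 4.5 Proof of Theorem 3

We first show that small correlations stay small for $O(W)$ steps.

**Lemma 14.** *Let $W\to\infty$ and fix $t,s_0>0$. Suppose that $S=[n]$, or that $S=U$ and $s_1(v_k)\ge s_0$ for all $k\le tW$. Then the recursion satisfies*
$$\max_{k\le tW}[v_k]_S\le C[v_0]_S+o(1),$$
*uniformly in $v_0$.*

*Proof.* For every unit $v$ we have $[T_S(v)]_S\le8L[v]_S$. This follows from (4) and (9) if $[v]_S\le\frac12$, and from $\|T_S\|\le4L$ otherwise. When $S=U$, we also have $[t_1(v_k)]_U\le([b_1]_U+[v_k]_U)/s_0$, and $[b_1]_U\to0$. So (5) gives
$$[v_{k+1}]_S\le\Big(1+\frac CW\Big)[v_k]_S+\frac CW\big([v_{k+1}]_S+o(1)\big).$$
Rearranging and iterating at most $tW$ times proves the lemma. ∎

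**Part 1: the starting vector.** Put $\beta^2=\int t^2(1-t)^{-2}d\rho$. By hypothesis, $\sigma\le\beta<1$ and $\bar\nu<1$. Choose $\ell_0\in(\bar\nu,1)$ with $\zeta'(\ell_0)>0$, and put $\Gamma=\zeta(1)-\zeta(\ell_0)>0$.

Let $\lambda(\ell)$ and $u_\ell$ be the leading eigenvalue and unit eigenvector of $B_\ell=A+\ell b_1b_1^\top$. All other eigenvalues are at most $\|A\|\le\zeta(\ell_0)+o(1)$. A number $z>\|A\|$ is an eigenvalue exactly when $\ell\,b_1^\top(z-A)^{-1}b_1=1$. By (P3) and Lemma 11, it follows that $\lambda(\ell)\to\zeta(\ell)$ for $\ell>\ell_0$.

The functions $\lambda$ are convex, so their derivatives $(b_1^\top u_\ell)^2$ converge to $\zeta'(\ell)$ locally uniformly. Since $\ell-t\ge\ell(1-t)$ for $\ell\ge1$, we obtain
$$s_1(u_\ell)\le\beta/\ell+o(1),\quad\text{uniformly on compact subsets of }[1,\infty).\tag{14}$$

As $B_1=M$ has a spectral gap, Lemma 6 gives $v_0=\pm u_1+o(1)$. Moreover,
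$$u_1=(b_1^\top u_1)(\lambda(1)-A)^{-1}b_1 .$$
For large $D$, this resolvent is approximated to any prescribed accuracy by a fixed polynomial in $A$. So (9) and $[b_1]_U\to0$ imply $[v_0]_U\to0$.

If $W$ is bounded, then $\tau=\beta=\sigma=0$. In that case $s_1(v_0)\to0$ by (14), and Lemma 9 finishes the proof. From now on let $W\to\infty$.

**Part 1: reaching a neighborhood of $b_1$.** With the constants of Lemma 13, put $s_0=c_0s_*/12$. Fix $t$, and suppose that $s_1(v_k)>s_0$ for all $k\le tW$. By Lemma 14, these iterates have $\max_{i>1}|x_i|=o(1)$.

For such an iterate $v$, set $\ell=1/s_1(v)\in[1,1/s_0]$. By (4),
$$T(v)=B_\ell v-(v^\top B_\ell v)v+o(1).$$
Since $x_1^2/s_1\ge2(1-s_1)$, inequalities (2), (3) and Lemma 7 give
$$v^\top B_\ell v\ge f(v)-o(1)\ge\zeta(1)-o(1).$$
Hence the component of $v$ orthogonal to $u_\ell$ has norm at most $\|T(v)\|/\Gamma+o(1)$. Combining this with (14) and $1/\ell=s_1(v)$ yields
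$$s_1(v)\le\beta s_1(v)+\|T(v)\|/\Gamma+o(1).$$
Thus $\|T(v)\|\ge\Gamma(1-\beta)s_0-o(1)$.

By (6), each step then lowers $F$ by at least $c_1/W$, where $c_1>0$ does not depend on $t$. But $F$ varies by at most $L+2\eta$ on the sphere, which is a contradiction for $t>(L+1)/c_1$. Therefore $s_1(v_{k_0})\le s_0$ for some $k_0=O(W)$.

**Part 1: exact recovery.** For $k\ge k_0$, Lemma 13 gives $F(v_k)\le F(b_1)+c_0s_*/2$. If $s_1(v_k)\le s_*/2$, then $s_1(v_{k+1})\le s_*$ by (6), and Lemma 13 improves this to $s_*/2$. So the iterates remain in this neighborhood.

Every step that does not end at $\pm b_1$ lowers $F$ by at least $c_0^2/(24W)$. The recursion thus reaches $\pm b_1$ in $O(W)=O(n)$ steps, and it stays there by Lemma 9.

**Part 2: the barrier.** By (1), $\zeta'$ has a unique zero $\ell_*\ge1+\delta$, and $W\ge\delta^2D$. Put $z_*=\zeta(\ell_*)$, which lies in $\operatorname{supp}\mu$ by Lemma 11. Fix $0<a\le\delta/2$. We claim that, for large $D$ and all unit $v$,
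$$\frac a2\le\max_ix_i^2\le a\quad\Longrightarrow\quad f(v)\le z_*-\frac{\delta a}5 .\tag{15}$$
Indeed, apply (12) at $\ell_*$ to a sequence of counterexamples. Its $j$th summand is at most $a_j+a_j^2-\ell_*a_j\le-\delta a_j/2$. Since $a_1\ge a/2$, we get $\limsup f(v)\le z_*-\delta a/4$, a contradiction.

By Lemmas 7 and 8, both algorithms take steps of length $o(1)$, and $f$ never falls more than $o(1)$ below its starting value. Consequently, a run started at a vector with
$$\max_ix_i^2<\frac a2,\qquad f(v)\ge z_*-\frac{\delta a}6\tag{16}$$
can neither enter nor jump over the region in (15). It keeps $\max_ix_i^2<a/2$ forever. As $a$ is arbitrarily small, it remains to show that each run reaches (16) while its correlations are still $o(1)$.

**Part 2: the SVD start.** By (3) and (P3), $f(v_0)\ge v_0^\top Mv_0\ge z_*-o(1)$. On the other hand, (P2) at $\ell_*$ gives $v_0^\top Mv_0+\delta x_i^2\le z_*+o(1)$ uniformly in $i$. So $v_0$ itself satisfies (16).

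**Part 2: random starts.** Put $\varepsilon=\delta a/12$, and let $\Pi$ be the spectral projection of $M$ for $[z_*-\varepsilon,\infty)$. Since $z_*\in\operatorname{supp}\mu$, its rank is at least $4p^2D$ for some constant $p>0$ and all large $D$. By concentration on the sphere and (10), w.h.p. all $e^{o(D)}$ starts satisfy $\|\Pi v_0\|\ge p$ and $[v_0]_{[n]}=o(1)$.

Take $t=8/(\varepsilon p)$. By Lemma 14, all correlations of all runs remain $o(1)$ for $k\le tW$. Suppose that some run has $v_k^\top Mv_k\le z_*-2\varepsilon$ throughout this period. Applying $\Pi$ to (5) and using (4) gives
$$\|\Pi v_k\|\le(1-h\varepsilon)\|\Pi v_{k+1}\|+o(h).$$
By induction, $\|\Pi v_k\|$ grows by at least $\varepsilon p/(4W)$ at every step. It would then exceed $1$ within $tW$ steps, which is impossible. So some iterate with $k\le tW$ has $f(v_k)\ge v_k^\top Mv_k>z_*-2\varepsilon$, and this iterate satisfies (16). ∎

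### 4.6 Proof of Theorem 5

Here $W=n$ and $L=5$. In this proof, put $\sigma=\sqrt{n/D}$ and $\Delta=\sqrt{\log D/D}$. We first show that w.h.p.
$$\|M\|\ge(1+\sigma)^2-C\Delta,\qquad\Big\|M+\frac\sigma2\sum_{i\in S}b_ib_i^\top\Big\|\le(1+\sigma)^2+C\Delta\sqrt{|S|}\tag{17}$$
for all nonempty $S\subset[n]$. Replacing the $b_i$ by the $g_i$ changes these norms by $O(\Delta)$.

The singular values of a standard Gaussian $n\times D$ matrix have the same law as those of a bidiagonal matrix with independent entries $\chi_D,\chi_{D-1},\dots$ on the diagonal and $\chi_{n-1},\chi_{n-2},\dots$ next to it (Silverstein, 1985). Evaluate the quadratic form of this matrix at the unit vector that is constant on the first $\lceil\sqrt n\rceil$ coordinates and zero elsewhere. The result has mean at least $\sqrt D+\sqrt n-O(1)$ and variance $o(1)$. This proves the first bound.

For the second, let $|S|=j$. Apply Lemma 10 with $\ell=1+\sigma$, with weights $1+\sigma/2$ on $S$ and $1$ elsewhere. Then
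$$Z\le(1+\sigma)^2+\frac{6j}{\sigma D}\le(1+\sigma)^2+6\sqrt{j/D}.$$
Take $t=4\Delta\sqrt j$, and a union bound over $j$ and the at most $D^j$ sets of size $j$. This proves the bound when $t\le1$. When $t>1$ it is immediate, because the norm is at most $2L$.

Now let $v$ be any iterate of either algorithm, and put $Q=\sum_ix_i^4$. By (2), (3), (17) and Lemmas 7 and 8,
$$v^\top Mv\ge(1+\sigma)^2-C\Delta-Q .$$
Applying (17) to the $j$ largest correlations gives
$$x_{(j)}^2\le\frac{2Q}{\sigma j}+C\sqrt{\frac{\log D}{jn}} .$$
Squaring and summing over $j$, we obtain
$$Q\le\frac{14Q^2}{\sigma^2}+Q_0,\qquad Q_0=\frac{C_1\log^2D}n,\tag{18}$$
with $C_1$ absolute. For $v_0$, inequality (3) bounds $v_0^\top Mv_0$ directly, so the same calculation gives $Q(v_0)\le Q_0$.

By (18), an iterate with $Q\le\sigma^2/28$ has $Q\le2Q_0$. If the constant in $n\ge C\sqrt D\log D$ is large enough, then $(2Q_0)^{1/4}\le\frac12(\sigma^2/28)^{1/4}$. The function $Q^{1/4}$ is $\sqrt L$-Lipschitz in $v$, and the steps have length $O(n^{-1/2})=o(\sqrt\sigma)$. Hence no step can pass from $Q\le2Q_0$ to $Q>\sigma^2/28$. By induction, $Q(v_k)\le2Q_0$ for all $k$. ∎

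## 5. Conclusions

For noiseless, sufficiently uniform data, we have located the dominance that DPCP needs in the worst case and on high-dimensional random arrangements. In the random case there is an explicit range in which the objective identifies the correct hyperplane and the recursion of linear programs does not find it. No sharper analysis of that recursion, from the SVD start or from subexponentially many random starts, can close this gap.

The lower bounds concern these particular solvers and do not exclude other efficient methods. We have not determined the success threshold for IRLS or for random starts, the behavior of balanced arrangements with $n<C\sqrt D\log D$, or the smallest sample size at which the thresholds appear.
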